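# Belady's Anomaly for Optimal Caching with Delayed Hits

Claude

*Autonomous unpublished manuscript*

## Abstract

In caching with delayed hits, a fetch takes $Z$ timesteps and the cost is total latency. Manohar and Williams showed that one extra hit can increase this cost. We show that extra cache space can increase it too, even for the optimal offline algorithm. We work in their model, where the cache is always full and every miss, including a delayed hit, sends its own fetch.

*(1) Lower bound.* For every cache size $k$ and every $1\le s\le Z/120$, adding $s$ slots can multiply the optimal latency by $\Omega\big(Z^2/(s^2+\min(k,Z))\big)$.

*(2) Upper bound.* The factor is always $O(Z+Z^2/k)$. For large $Z$, the worst case is therefore $\Theta(Z+Z^2/k)$ whenever $1\le s\le\sqrt{\min(k,Z)}$.

*(3) Dependence on the model.* The anomaly of the optimum disappears if slots may be left empty, or if delayed hits send no fetches. In the latter model, keeping the cache full still costs a worst-case factor of $\Theta(Z)$, and for $k\le Z-3$ one extra slot can multiply the latency of LRU by $(Z+2)/4$.

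## 1 Introduction

One expects a larger cache to perform at least as well as a smaller one. Belady, Nelson and Shedler [BNS69] found that this fails for FIFO eviction, and the phenomenon is now called Belady's anomaly. In classical caching it is a defect of particular eviction rules. Neither Least Recently Used (LRU) nor the offline optimum exhibits it [MGST70].

In caching with delayed hits [ASWB20], a missing item takes $Z$ timesteps to arrive, and further requests for it wait for the fetch that is already under way. Manohar and Williams [MW20] observed that a miss can then be better than a hit, because the fetch it sends may shorten the wait of later requests. In their terminology, latency is not antimonotone. Their example loses a constant factor from one extra hit. They distinguish this from Belady's anomaly, since it concerns the latency function, whereas the anomaly concerns an algorithm. We show that the first phenomenon produces the second, even for the best possible algorithm, and that the loss can be of order $Z^2$.

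Three items suffice to see the effect. Request them in turn, each once every $Z-1$ steps, and follow each of these single requests by a burst of requests for the same item. A cache with one slot misses every single request. It does so just as the previous fetch of that item returns, so it pays $1$, loads the item, and serves the burst for free.

A cache with two slots lacks only one item at a time. It turns out that it can never have a fetch under way for an item that it evicts. If the bursts are placed suitably, it pays $\Omega(Z^2)$ per cycle on average, however it is managed. The smaller cache pays $3$.

### 1.1 Our results

Let $\mathsf{OPT}_k(\sigma)$ be the optimal offline latency on the request sequence $\sigma$ with cache size $k$. Unless stated otherwise we use the model of [MW20]. Two of its rules matter here: an item is evicted only to make room for another, and every miss sends a fetch.

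**A lower bound on the anomaly.** Our main result holds for every cache size.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $k,s\ge1$ and $Z\ge120s$, there are request sequences $\sigma$ with $\mathsf{OPT}_{k+s}(\sigma)$ arbitrarily large and*
$$\mathsf{OPT}_{k+s}(\sigma)\ \ge\ c\cdot\frac{Z^2}{s^2+\min(k,Z)}\cdot\mathsf{OPT}_k(\sigma).$$

The idea is that a cache can send fetches only for items it lacks. The smaller cache lacks enough items to keep many fetches circulating at almost no cost, and we arrange that the larger cache cannot do the same. The proof is in Section 3.

**A matching upper bound.** Let $\mathsf{FLEX}_K(\sigma)$ be the optimal latency of a cache of size $K$ that may discard items at any time and leave slots empty. Then $\mathsf{FLEX}_K\le\mathsf{OPT}_k$ for all $k\le K$.

**Theorem 2.** *For all $K,Z\ge1$ and every $\sigma$,*
$$\mathsf{OPT}_K(\sigma)\ \le\ \frac{9Z^2}{\min(K,Z)}\cdot\mathsf{FLEX}_K(\sigma).$$
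*Moreover, $\mathsf{OPT}_{k+s}(\sigma)\le\mathsf{OPT}_k(\sigma)$ whenever $s\ge Z-1$.*

The proof is in Section 4. The second statement is essentially the reduction in Theorem 3 of [MW20]. For all sufficiently large $Z$, the two theorems have the following consequences, with absolute implied constants.

- For every $k$ and $1\le s\le\sqrt{\min(k,Z)}$, the worst-case ratio $\mathsf{OPT}_{k+s}/\mathsf{OPT}_k$ is $\Theta(Z+Z^2/k)$.
- For every $k$, the number of extra slots needed to rule out the anomaly is $\Theta(Z)$. So the $Z$ extra slots in the reduction of [MW20] cannot be replaced by $o(Z)$, even if a constant factor in latency is conceded and the algorithm being simulated is an ordinary delayed hits algorithm.
- For every $K\ge2$, the worst-case ratio $\mathsf{OPT}_K/\mathsf{FLEX}_K$ is $\Theta(Z+Z^2/K)$. This is the cost of evicting only when room is needed. In classical caching, that restriction is free.

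For $s$ much larger than $\sqrt{\min(k,Z)}$ and below $Z-1$, we do not determine the order of the anomaly.

**Coalesced fetches.** In the model of Gurushankar, Singer and Subercaseaux [GSS25], the cache is also always full, but a miss sends no fetch if one for the same item is under way. We call this *coalescing*. It removes the anomaly for the optimum but not for LRU.

**Theorem 3.** *With coalescing, the following hold.*

1. *$\mathsf{OPT}_{k+1}(\sigma)\le\mathsf{OPT}_k(\sigma)$ for all $k$ and $\sigma$.*
2. *For all $K\ge1$ and $Z\ge2$, the worst-case ratio $\mathsf{OPT}_K/\mathsf{FLEX}_K$ is $\Theta(Z)$.*
3. *For $1\le k\le Z-3$, there are arbitrarily long sequences on which LRU with $k+1$ slots has $(Z+2)/4$ times the latency of LRU with $k$ slots.*

The proof is in Section 5.

### 1.2 Prior work

Fornai and Iványi [FI10] proved that the anomaly ratio of FIFO in classical caching is unbounded. Their example compares a cache lacking two items with a cache lacking one, as ours does for $s=1$. It relies on FIFO's eviction order, whereas we must defeat every schedule. Misses that shorten total execution time are also known in processor timing analysis [LS99].

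Atre, Sherry, Wang and Berger [ASWB20] formalized delayed hits. Manohar and Williams [MW20] proved an $\Omega(kZ)$ lower bound on the deterministic competitive ratio. Zhang et al. [ZTL+22] gave competitive algorithms in a related model, and [GSS25] proved that LRU is $O(kZ)$-competitive with coalescing. These bounds compare online with offline algorithms. We know of no earlier example in which the optimal latency increases with cache size.

The closest earlier result is Theorem 2 of [MW20], and we borrow two devices from its proof. An early miss speeds up a later burst, and late bursts make other items too expensive to evict.

## 2 Preliminaries

### 2.1 The delayed hits model

At each timestep, either one item of $[n]$ is requested or nothing is. A *schedule of size $K$* starts with the cache $[K]$ and always holds exactly $K$ items. Timestep $t$ has two phases.

- **Request phase.** A request for a cached item is a *hit* and has latency $0$. Any other request is a *miss* and sends a fetch for its item. Delayed hits count as misses.
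- **Retrieval phase.** The fetch sent at time $t-Z+1$, if there is one, *returns* and serves all waiting requests for its item. A served request made at time $t'$ has latency $t-t'+1$. If the item is not cached, the schedule may *admit* it in place of one cached item.

A fetch is *in flight* from when it is sent until it returns. Time continues until all fetches have returned. The latency of a schedule is the sum of the latencies of all requests, and $\mathsf{OPT}_K(\sigma)$ is the minimum over schedules of size $K$.

A *hole* is an item of $[n]$ that is not cached. We will often use two immediate facts: the cache changes only when a fetch returns, and a hole remains a hole at least until a fetch for that item returns.

### 2.2 Two variants

A *flexible* schedule of size $K$ may also discard items at any time, including before the first request, and may admit a returning item into an empty slot. The minimum latency of such a schedule is $\mathsf{FLEX}_K(\sigma)$.

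With *coalescing*, a miss sends a fetch only if none is in flight for that item. In this variant a cached item never has a fetch in flight. We use coalescing only in Section 5.

## 3 Lower bound on the anomaly

This section proves Theorem 1. Fix $k,s\ge1$ and $Z\ge120s$, and put
$$M=\min(k,Z),\qquad \Delta=\lfloor Z/20\rfloor\ge6s.$$
We give two constructions with a common frame. In each, $\mathcal A$ is a schedule of size $k$ that we specify, and $\mathcal B$ is an arbitrary schedule of size $k+s$.

### 3.1 The common frame

**Pings, bursts and rounds.** A *ping* is a single request. A *burst* is a run of requests for one item at consecutive timesteps. Each item is either *active* or *parked*. The schedule $\mathcal A$ holds all parked items permanently.

Time is divided into *rounds*, and the timesteps of a round are its *positions* $1,2,\dots$. A round has *lag* $\delta$ if it starts $Z-1-\delta$ steps after the preceding round starts. In that case, a fetch sent at position $p$ of the preceding round returns at position $p+\delta$ of this round.

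All lags will lie between $0$ and $\Delta$, and all requests will be at positions at most $16\Delta$. Every round has more than $17\Delta$ positions, so each fetch returns in the round after the one in which it was sent.

**Epochs.** The request sequence consists of $J\ge Z$ identical *epochs*. An epoch has three parts.

1. The *warm-up* is four rounds of lag $0$. Each pings every active item once.
2. The *main part* depends on the construction. It requests only active items, and each of its rounds pings every active item once.
3. The *sweep* has one round of lag $0$ for each parked item, with a burst for that item at positions $15\Delta+1,\dots,16\Delta$. If $k\le Z$, these rounds also ping every active item once. If $k>Z$, they contain no pings.

Active items are requested only at positions at most $15\Delta$.

Call an epoch *cold* if it is the first epoch or if $k>Z$. The schedule $\mathcal A$ admits nothing in rounds without pings. When $k>Z$ there will be at least one parked item, so $\mathcal A$ starts every cold epoch with no fetch in flight.

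In both constructions there are $O(s)$ active items, and $\mathcal A$ pays $1$ per ping in every sweep and in the warm-up of every epoch that is not cold. A cold warm-up costs $O(sZ)$. Considering $k\le Z$ and $k>Z$ separately, and using $J\ge Z$, we get
$$\text{latency of }\mathcal A\text{ outside the main parts}=O(JsM).\tag{1}$$

The sweep penalizes $\mathcal B$ for evicting parked items.

**Lemma 3.1.** *If $q$ parked items are holes of $\mathcal B$ at some moment of a main part, then $\mathcal B$ pays at least $q\Delta Z/2$ in the following sweep.*

*Proof.* The fetches from earlier sweeps return before the main part begins. Hence each of the $q$ items remains a hole, with no fetch in flight, until its burst in the sweep starts. Each request of that burst has latency at least $Z-\Delta+1\ge Z/2$. ∎

### 3.2 A larger cache with one hole

The first construction rests on the following restriction.

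**Lemma 3.2.** *If a schedule has exactly one hole, then no item has a fetch in flight at the moment it is evicted.*

*Proof.* Suppose that $x$ is the hole at the end of timestep $u$ and has no fetch in flight. This holds for $u=0$. The next replacement must admit $x$, using a fetch sent after time $u$. It therefore occurs at a time $v\ge u+Z$.

All fetches sent up to time $u$ have returned before $v$, and at times $u+1,\dots,v$ only $x$ can miss. So the item evicted at time $v$ has no fetch in flight. The lemma follows by induction. ∎

**Lemma 3.3.** *For every $J\ge Z$, there is a sequence $\sigma$ with $\mathsf{OPT}_k(\sigma)=O(J(s^2+sM))$ and $\mathsf{OPT}_{k+s}(\sigma)=\Omega(JZ^2)$.*

**Constructing the sequence.** Take $N=s+2$ active items $a_1,\dots,a_N$ and $k-1$ parked items. Number the items so that $[k]$ consists of the parked items and $a_N$. There are $n=k+s+1$ items, so $\mathcal B$ has one hole.

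Let $m=\lfloor5\Delta/N\rfloor$. Since $3\le N\le\Delta/2$, we have
$$Nm\ge4\Delta,\qquad N(2m+1)\le15\Delta,\qquad 2m\le Z/2.$$
All rounds have lag $0$. Each begins with $N$ blocks of $2m+1$ positions, and block $i$ begins with the ping of $a_i$.

The main part has $2N$ rounds, in which block $i$ also contains a burst of length $m$ for $a_i$. In odd main rounds the burst fills the last $m$ positions of the block. In even main rounds it fills the $m$ positions immediately after the ping.

**The latency of $\mathcal A$.** In rounds with pings, $\mathcal A$ admits every returning item in place of its one active item.

In the first round of a cold epoch, it misses the pings of $a_1,\dots,a_{N-1}$. In the second round it misses them again and admits these items in turn, so it also misses $a_N$.

From then on, $\mathcal A$ holds $a_{i-1}$ when $a_i$ is pinged for $i>1$, and holds $a_{N-1}$ or $a_N$ when $a_1$ is pinged. Since $N\ge3$, every ping misses. The previous ping's fetch returns in the same timestep, so the latency is $1$ and the item is admitted in time for its burst. Each main part thus costs $2N^2$ and ends with $a_N$ cached. With (1), this proves the bound on $\mathsf{OPT}_k$.

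**The latency of $\mathcal B$.** We show that $\mathcal B$ pays at least $\Delta Z/2$ in each epoch. By Lemma 3.1, we may assume that its hole is active throughout the main part. Consider an odd main round $r$.

Suppose first that $\mathcal B$ makes no replacement in round $r$, and let $x$ be its hole. In round $r-1$, the item $x$ was requested only in the first $m+1$ positions of its block. Any fetches sent by those requests return before its burst in round $r$ starts. That burst therefore misses and waits until $Z-1$ steps after the ping preceding it.

Suppose instead that in round $r$ the schedule admits an item $y$ and evicts $x$. This happens inside the block of $y$, because all lags are $0$. Hence the next request for $x$ is a ping, in round $r$ or $r+1$. By Lemma 3.2, no earlier fetch for $x$ is in flight. The burst following this ping again misses and waits until $Z-1$ steps after the ping.

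In both cases, a burst in round $r$ or $r+1$ costs at least $m(Z-2m)\ge mZ/2$. The $N$ disjoint pairs of rounds cost at least $NmZ/2\ge2\Delta Z$. This proves Lemma 3.3. ∎

### 3.3 A larger cache with many holes

When $k$ is large, $\mathcal B$ can escape the first construction by evicting a single parked item. We now force it to evict $\Omega(s)$ of them, or else pay as much in the main part. This requires giving $\mathcal B$ many holes, so Lemma 3.2 no longer applies and $\mathcal B$ can keep fetches circulating. The sequence will repeatedly interrupt that circulation while leaving $\mathcal A$'s intact.

**Lemma 3.4.** *Suppose $s\ge2$ and $k\ge4s$. For every $J\ge Z$, there is a sequence $\sigma$ with $\mathsf{OPT}_k(\sigma)=O(J(s^3+sM))$ and $\mathsf{OPT}_{k+s}(\sigma)=\Omega(JsZ^2)$.*

**Constructing the sequence.** Put
$$h=s-1,\qquad g=2h,\qquad m=\lfloor\Delta/(3g)\rfloor.$$
Since $3g\le\Delta$, we have $m\ge\Delta/(6g)$ and $2gm+g\le\Delta$.

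The active items form three groups $G_0,G_1,G_2$ of size $g$, indexed modulo $3$. There are $k-2g+1$ parked items. Thus $n=k+g+1$, the schedule $\mathcal A$ has room for $2g-1$ active items, and $\mathcal B$ has exactly $h$ holes.

Divide the first $15\Delta$ positions of each round into three *segments*, numbered $0,1,2$. Divide each segment into five *windows* of length $\Delta$. In a round with pings, the first window of segment $j$ begins with the $g$ pings of $G_j$. Their order is the same as in the previous round with pings, unless stated otherwise. The *leader* $\ell_j$ is the item that came first the last time $G_j$ was pinged (initially, the item that will come first). Write $G_j^-=G_j\setminus\{\ell_j\}$.

In a main round, segment $j$ also contains a burst of length $m$ for each item of $G_j$. Some segments are designated *guarded*. If segment $j$ is guarded, then the segment preceding it in time contains an *extra burst* of length $m$ for each item of $G_j^-$. For $j=0$, that preceding segment lies in the previous round.

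The bursts of a segment are packed at the start of its second window in odd main rounds, and at the start of its fourth window in even main rounds.

The main part consists of $h$ *episodes*. Each episode consists of the following rounds.

1. One *batch round*, of lag $g$.
2. Then $g$ *stages* of four rounds each. The first round of a stage has lag $1$, and in it the last item of each group's ping order moves to the front. The other three have lag $0$ and are the *guard rounds* of $G_0$, $G_1$ and $G_2$, in that order. In the guard round of $G_j$, segment $j$ is guarded.
3. One *closing round*, of lag $0$.

No other segments are guarded, so no two guarded segments are consecutive. Each active item is the leader in its group's guard round in exactly one stage of each episode.

The last $g$ positions of each of the fifteen windows contain no request, and all lags are at most $g$. Hence a fetch sent in one of these windows returns in the same window of the next round.

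**The latency of $\mathcal A$.** The schedule $\mathcal A$ will miss every ping outside the cold warm-ups. After the first window of segment $j$, its active items will be
$$\begin{cases}G_j\cup G_{j+1}^-&\text{if the next segment is guarded,}\\ G_j\cup G_{j-1}^-&\text{otherwise.}\end{cases}\tag{2}$$
This makes every burst a hit. We check that (2) can be maintained, given that all pings of the previous round missed.

If segment $j$ is not guarded, $\mathcal A$ enters it holding $G_{j-1}\cup G_{j+1}^-$. The fetch for each item of $G_j$ returns no earlier than that item's ping. So all the pings miss, and $\mathcal A$ admits each item when it returns. It uses the $g$ evictions to reach (2).

If segment $j$ is guarded, $\mathcal A$ enters it holding $G_{j-1}\cup G_j^-$. Let $x_1,\dots,x_g$ be the ping order. The lag is $0$, so the fetch for $x_i$ returns in the timestep of its ping. The leader $x_1$ misses, and $\mathcal A$ admits it in place of $x_2$. Then $x_2$ misses and is admitted in place of $x_3$, and so on. We call this a *relay* through $G_j$. The relay ends by admitting $x_g$ in place of $\ell_{j-1}$, which gives (2).

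It remains to describe a cold warm-up. Number the items so that $[k]$ consists of the parked items and $G_2\cup G_1^-$. This is also the cache of $\mathcal A$ at the end of each main part.

- In round 1, $\mathcal A$ changes nothing and misses all of $G_0$.
- In round 2, it misses all of $G_0$ and admits $G_0^-$ in place of $G_1^-$. It then misses all of $G_1$.
- In round 3, it relays through $G_0$, ending by evicting $\ell_0$. It misses all of $G_1$ and admits $G_1$ in place of $G_2$. It then misses all of $G_2$.
- In round 4, it relays through $G_0$, ending by evicting $\ell_1$, and then through $G_1$, ending by evicting $\ell_0$. It now holds $G_1\cup G_0^-$ and handles segment $2$ as an ordinary unguarded segment.

Outside the cold warm-ups, the pings of one group cost $g(g+1)$ in a batch round, $2g$ in the first round of a stage, and $g$ in any other round. An episode therefore costs $O(g^2)$, and a main part costs $O(s^3)$. With (1), this proves the bound on $\mathsf{OPT}_k$.

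**The latency of $\mathcal B$.** Consecutive main rounds place their bursts in different windows, and the third and fifth windows of each segment are always empty. So in a main round, no fetch returns during a window containing bursts or during the next window. It follows that $\mathcal B$ either hits or misses an entire burst, and that a missed burst costs at least $m\Delta$.

**Claim 3.5.** *If at least $h/2$ holes of $\mathcal B$ are active at the start of an episode's closing round, then $\mathcal B$ misses at least $h/20$ bursts in that episode.*

*Proof.* Let $F$ be the number of bursts missed in the episode. Call an active item *live* in a round if $\mathcal B$ misses its ping in that round. For consecutive rounds $r-1,r$ of the episode, an item is *born* in round $r$ if it is live in $r$ but not in $r-1$. It *dies* in round $r$ if the reverse holds. We make three observations.

*(a) At most $h$ items of each group are live in the batch round.* The lag is $g$, so no fetch returns during the group's $g$ pings. The cache is constant during these pings and has $h$ holes.

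*(b) There are at most $F$ births.* Suppose $x$ is born in round $r$. If no burst of $x$ was missed in round $r-1$, then no fetch for $x$ returns in round $r$. In that case $x$ is still a hole when the burst following its ping arrives. So a burst of $x$ is missed in round $r-1$ or $r$, and we charge the birth to it. An item cannot be born in two consecutive rounds, so no burst is charged twice.

*(c) Let $r$ be a guard round of $G_j$, and suppose no burst is missed in rounds $r-2,r-1,r$. If some item of $G_j$ is live in round $r-1$ but the leader is not, then an item of $G_j$ dies in round $r$.* Let $x$ be the first item in the ping order of $G_j$ that is live in round $r-1$. Since $x$ is not the leader, it has an extra burst in the segment preceding the guarded one. This burst hits, so $x$ is cached at that time.

A fetch returning between this burst and the ping of $x$ in round $r$ could have only two sources. One is a burst in round $r-2$ or $r-1$. The other is a ping in round $r-1$ of an item preceding $x$ in $G_j$. None of these requests missed. So the cache does not change, the ping of $x$ hits, and $x$ dies.

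Now fix a group $G_j$. By (a), at least $g-h=h$ of its items are not live in the batch round. By (b), at least $h-F$ of these are never live in the episode. Each of them is the leader in one guard round of $G_j$.

The triples of rounds in (c), one for each guard round of $G_j$, are disjoint and lie inside the episode. At most $F$ of them contain a missed burst. Hence there are at least $h-2F$ guard rounds $r$ for which either $G_j$ has no live item in round $r-1$, or an item of $G_j$ dies in round $r$.

If $G_j$ ever has no live item, it has at most $F$ live items in the closing round, by (b). Otherwise, it has at most $h+F-(h-2F)=3F$. Summing over the groups, at most $9F$ items are live in the closing round.

Finally, let $x$ be an active hole at the start of the closing round. Either $x$ is live in that round, or it is admitted before its ping. Since the lag is $0$, a fetch from its previous ping returns too late for such an admission. The admission must therefore use a fetch sent by a missed burst of $x$, and this is possible for at most $F$ items. We conclude that $h/2\le9F+F$. ∎

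Consider any epoch. If more than $h/2$ holes of $\mathcal B$ are parked at some moment of the main part, Lemma 3.1 gives latency at least $h\Delta Z/4$. Otherwise Claim 3.5 applies to all $h$ episodes, and the latency is at least
$$h\cdot\frac h{20}\cdot m\Delta\ \ge\ \frac{h\Delta^2}{240}.$$
Both quantities are $\Omega(sZ^2)$. This proves Lemma 3.4. ∎

### 3.4 Proof of Theorem 1

If $s=1$ or $k<4s$, then $s^2+sM\le5(s^2+M)$, and Lemma 3.3 gives the required ratio. In all other cases Lemma 3.4 gives it. Letting $J$ grow makes $\mathsf{OPT}_{k+s}$ arbitrarily large. ∎

## 4 Upper bound on the anomaly

This section proves the two statements of Theorem 2.

### 4.1 Replacing a flexible schedule by a full one

Let $\mathcal A$ be a flexible schedule of size $K$ with latency $L$, and let $\mu=\min(K,Z)$. Divide time into *periods* of $\mu Z$ steps. Let $F_j$ be the set of items that $\mathcal A$ misses or admits in period $j$, and let $f_j=|F_j|$.

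**Lemma 4.1.** $\sum_jf_j\le3L/\mu$.

*Proof.* Split the misses for each item into maximal chains in which consecutive misses are at most $Z-1$ steps apart. The first miss of a chain has latency $Z$, so a chain of $q$ misses costs at least $Z+q-1$.

From its first miss to the return of its last fetch, the chain spans at most $qZ$ steps. The number of periods meeting this span is at most
$$\frac q\mu+2\ \le\ \frac{q+2Z}\mu\ \le\ \frac{3(Z+q-1)}\mu.$$
Every miss and every admission of an item lies in the span of one of its chains. Summing over chains proves the lemma. ∎

**Lemma 4.2.** *There is a schedule $\mathcal B$ of size $K$ with latency at most $3Z^2\sum_jf_j$.*

*Proof.* We first define sets $P_j$ of size $K$ that contain the cache of $\mathcal A$ at the start of period $j$. Let $P_1=[K]$. Given $P_j$, put $U_j=P_j\cup F_j$. This set contains every item requested in period $j$, as well as the cache of $\mathcal A$ at the end of the period. So we may choose $P_{j+1}\subseteq U_j$.

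Let the *target* $T_j$ consist of the $K$ items of $U_j$ requested most often in period $j$. Put $T_0=[K]$ and $f_0=0$. Since $|U_j|\le K+f_j$,
$$|T_j\setminus T_{j-1}|\ \le\ |T_j\setminus P_j|+|P_j\setminus T_{j-1}|\ \le\ f_j+f_{j-1}.\tag{3}$$
During period $j$, whenever a fetch returns for an uncached item of $T_j$, the schedule $\mathcal B$ admits it in place of an item outside $T_j$. It makes no other replacements.

The items of $U_j\setminus T_j$ are the least requested ones. They receive at most $(f_j/K)\mu Z\le f_jZ$ requests in period $j$, which cost at most $f_jZ^2$.

Call an item *wanted* while it belongs to the current target and is not cached by $\mathcal B$. Since $\mathcal B$ never evicts a target item, an item becomes wanted only by entering the target. If a wanted item is requested at time $t$, it stops being wanted by the end of timestep $t+Z-1$. So each entry into the target accounts for at most $Z$ misses, and hence for latency at most $Z^2$.

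By (3), the total latency is at most $Z^2\sum_j(2f_j+f_{j-1})\le3Z^2\sum_jf_j$. ∎

Together the two lemmas give $\mathsf{OPT}_K\le9Z^2L/\mu$, which is the first statement of Theorem 2.

### 4.2 Simulating a smaller cache

The following argument adapts the proof of Theorem 3 of [MW20]. Let $\mathcal A$ be a schedule of size $k$, and let $K\ge k+Z-1$. We construct a schedule $\mathcal B$ of size $K$.

Call an item *locked* if $\mathcal A$ has a fetch for it in flight that $\mathcal B$ did not send. We maintain two invariants:

- $\mathcal B$ holds every locked item and every item that $\mathcal A$ holds.
- Every fetch sent by $\mathcal B$ is also sent by $\mathcal A$.

Consider a request for $x$. If $\mathcal B$ hits, then $x$ may become locked, but it is already cached. If $\mathcal B$ misses, then $x$ is neither locked nor held by $\mathcal A$. The two schedules then have the same fetches for $x$ in flight, so they treat the request identically and pay the same latency.

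In a retrieval phase, $\mathcal B$ acts only if $\mathcal A$ admits an item $z$ that $\mathcal B$ lacks. Such an item was not locked, so the fetch returns for $\mathcal B$ as well. To admit $z$, the schedule $\mathcal B$ must evict an item that is neither locked nor in the new cache of $\mathcal A$. At most $Z-1$ fetches remain in flight, so at most $(Z-1)+(k-1)<K$ of its items are excluded. A suitable item therefore exists.

No request costs more for $\mathcal B$ than for $\mathcal A$, and Theorem 2 follows. ∎

In the antimonotone model of [MW20], hits also send fetches. No item is ever locked there, so the same simulation works for all $K\ge k$ and the optimum has no anomaly.

## 5 Coalesced fetches

This section proves the three parts of Theorem 3. Fetches are coalesced throughout.

**The optimum has no anomaly.** Run the simulation of Section 4.2 with $K=k+1$. The size assumption there was used only to find an item to evict. Suppose that $\mathcal A$ admits $z$ in place of $y$, and that $\mathcal B$ lacks $z$. With coalescing, $\mathcal A$ has no fetch in flight for its cached item $y$. So $y$ is not locked, and $\mathcal B$ can evict it too. This proves part 1.

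**The cost of a full cache.** For the upper bound, use the notation of Section 4.1. Every miss or admission of an item occurs during the lifetime of a fetch for that item. A lifetime meets at most two periods, and the request that sent the fetch has latency $Z$. Hence $\sum_jf_j\le2L/Z$. The proof of Lemma 4.2 is unchanged, so $\mathsf{OPT}_K\le6Z\cdot\mathsf{FLEX}_K$.

For the lower bound, let $n=K+1$, $x=K$, $y=K+1$ and $b=\lfloor Z/2\rfloor$. Repeat the following gadget an even number of times.

1. Ping $y$ at step $1$ and $x$ at step $b+1$.
2. Starting at step $Z+1$, issue consecutive bursts of length $b$ for $y$, for $x$, and then for each of the other items.
3. Wait $Z$ steps.

A flexible schedule discards $x$ before the gadget, admits $y$ at step $Z$, and replaces $y$ by $x$ at step $Z+b$. It pays $2Z$.

A full schedule has one hole. If at some moment nothing is in flight and the next request for the hole starts a burst in the current gadget, that burst costs at least $b(Z-b+1)\ge bZ/2$. Call the gadget *expensive* in that case. We consider the hole at the start of the gadget.

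- If it is neither $x$ nor $y$, the gadget is expensive.
- If it is $y$, the ping of $x$ hits. After step $Z$, nothing is in flight and every item's burst is still to come. The gadget is expensive.
- If it is $x$, nothing is in flight after step $Z+b$. The gadget is expensive unless the hole is then $y$, in which case the next gadget starts with hole $y$.

So at least half of the gadgets are expensive, and the ratio is at least $b/8=\Omega(Z)$. This proves part 2.

**LRU has an anomaly.** We use LRU as defined in [GSS25]. When a fetch returns, LRU discards the least recently requested item among the cached items and the returning one.

Suppose that the smaller cache holds $y_1,\dots,y_k$, that the larger cache holds these and $x$, and that nothing is in flight. This is true initially. Let $z$ be another item, and issue the following $2Z$ requests.

| Steps | $1$ | $2$ | $3,\dots,k+2$ | $k+3,\dots,Z-1$ | $Z$ | $Z+1,\dots,2Z$ |
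|---|---|---|---|---|---|---|
| Requests | $z$ | $x$ | $y_1,\dots,y_k$ | $y_k$ | $z$ | $x$ |

The smaller cache pays $Z$ at each of steps $1$ and $2$, and pays $1$ at each of steps $Z$ and $Z+1$. It admits $z$ in place of $y_1$ at step $Z$, and admits $x$ at step $Z+1$. All other requests hit, so its latency is $2(Z+1)$.

The larger cache pays $Z+1$ for the two requests for $z$. It hits $x$ at step $2$ and so sends no fetch for it. It then evicts $x$ at step $Z$ and pays $Z(Z+1)/2$ for the final burst. Its latency is $(Z+1)(Z+2)/2$.

At step $2Z$, the larger cache admits $x$ in place of $y_1$. It again contains the smaller cache, and nothing is in flight. After renaming the items, the construction can be repeated indefinitely. The ratio of latencies is $(Z+2)/4$, which proves part 3. ∎

## References

[ASWB20] N. Atre, J. Sherry, W. Wang and D. S. Berger. Caching with delayed hits. In *ACM SIGCOMM*, pages 495–513, 2020.

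[BNS69] L. A. Belady, R. A. Nelson and G. S. Shedler. An anomaly in space-time characteristics of certain programs running in a paging machine. *Communications of the ACM*, 12:349–353, 1969.

[FI10] P. Fornai and A. Iványi. FIFO anomaly is unbounded. arXiv:1003.1336, 2010.

[GSS25] K. Gurushankar, N. G. Singer and B. Subercaseaux. Latency guarantees for caching with delayed hits. arXiv:2501.16535, 2025.

[LS99] T. Lundqvist and P. Stenström. Timing anomalies in dynamically scheduled microprocessors. In *IEEE Real-Time Systems Symposium*, 1999.

[MGST70] R. L. Mattson, J. Gecsei, D. R. Slutz and I. L. Traiger. Evaluation techniques for storage hierarchies. *IBM Systems Journal*, 9(2):78–117, 1970.

[MW20] P. Manohar and J. Williams. Lower bounds for caching with delayed hits. arXiv:2006.00376, 2020.

[ZTL+22] C. Zhang, H. Tan, G. Li, Z. Han, S. H.-C. Jiang and X.-Y. Li. Online file caching in latency-sensitive systems with delayed hits and bypassing. In *IEEE INFOCOM*, 2022.
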